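# A quadratic quantum speedup for optimistic minimax search

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study turn-based adversarial problems with a fixed number of actions, in which bounds on the value of an action sequence tighten exponentially with its length. Optimistic minimax search, the best-first variant of B\*, is guaranteed to reach accuracy $\varepsilon$ after $O(\varepsilon^{-\alpha})$ expansions, where $\alpha$ is set by the branching factor $\kappa>1$ of a near-optimal tree. Membership in this tree depends on the minimax values of all ancestors of a node, whereas known quantum tree algorithms need a tree that is given or can be explored locally. We remove this obstacle. For every $\kappa>1$, if the bounds can be queried in superposition, our algorithm finds the value and a first action to accuracy $\varepsilon$, with bounded error probability. It uses $\varepsilon^{-\alpha/2}\,\mathrm{polylog}(1/\varepsilon)$ gates and queries and $\mathrm{polylog}(1/\varepsilon)$ qubits, and does not need to know $\kappa$. The exponent is optimal: small perturbations of any game with branching factor $\kappa$ force exponent $\alpha/2$ on quantum algorithms and exponent $\alpha$ on deterministic ones.**

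## I. Introduction

Optimistic planning methods come with guarantees that depend on how many action sequences are nearly optimal, rather than on how many exist [11], [16]. Buşoniu, Munos, and Páll [8] brought such a guarantee to two-player problems by analyzing optimistic minimax search (OMS), a variant of B\* [6]. Suppose the uncertainty about a sequence of length $h$ is of order $\beta^h$, and the near-optimal tree has branching factor $\kappa>1$. Then OMS reaches accuracy $\varepsilon$ after $O(\varepsilon^{-\alpha})$ expansions, with $\alpha=\log\kappa/\log(1/\beta)$.

The near-optimal tree of [8] is *nonlocal*: a node belongs to it only if every ancestor has a nearly optimal minimax value. A node can thus be excluded by what a deep search finds in another branch. This can shrink the tree exponentially, but OMS achieves it by storing its tree and revising it after every expansion. Quantum computers offer a different saving, since they evaluate a given game tree in about the square root of its size. Here, we ask whether the two savings can be combined. Applying known quantum algorithms to the locally pruned tree does not combine them, and can be slower than classical OMS (Example 1).

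We show that they can be combined in full. For a fixed number of actions, exponentially decreasing gaps and any $\kappa>1$, our algorithm has cost $\varepsilon^{-\alpha/2}$ up to logarithmic factors, and uses polylogarithmic memory. The cost counts all gates as well as the quantum queries to the bounds. We also show that the exponent cannot be improved in the neighborhood of any game. The speedup is relative to the guarantee of OMS, which we show is tight in the worst case for deterministic search. On a particular game, OMS may do better than its guarantee.

The difficulty is a circularity. A quantum walk on the pruned tree must know which nodes are pruned and how large the surviving subtrees are, and both facts depend on the game values being sought. We break the circle with a sequence of increasingly deep passes, each of which recomputes this information from the previous pass at every node it visits. Passes are spaced so that the previous one is cheaper by a polynomial factor, which absorbs the overhead of the walk. The overhead is then paid once, rather than once per pass.

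Quantum evaluation of known AND/OR formulas and minimax trees is treated in [1], [10]. The closest earlier work is by Ambainis and Kokainis [2], who estimate subtree sizes in order to evaluate a locally explorable formula of size $T$ and depth $T^{o(1)}$ in time $T^{1/2+o(1)}$. Montanaro [14], [15] accelerates backtracking and branch-and-bound, where there is one agent and pruning against a threshold is local. Recent results cover fixed trees with noisy leaves [12] or chance nodes [17], and static AND/OR search without pruning, in polynomial space [20]. None of these gives a bound in terms of the nonlocal tree.

Several of our tools are borrowed. Cutting a node on the result of a shallower search is the idea of ProbCut [7]. The walk weights come from [1], and counting by hashing from [19]. Running expensive parts of a walk less often, and analyzing this with an auxiliary "catalyst" vector, is due to Belovs, Jeffery, and Yolcu [4]; see [9], [13], [21] for related composition methods. Our contribution is the recursion through which the walk obtains its own nonlocal pruning and weights.

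Section II states the problem, Section III gives the algorithm, and Section IV analyzes it. Section V proves the lower bounds, and Section VI concludes.

## II. Problem definition

A maximizer and a minimizer alternately choose actions, the maximizer first. Each has at most $N$ actions, where $N\ge2$ is a constant. A finite action sequence $\mathbf z$ is a node of the game tree, with depth $h(\mathbf z)$ and set of children $\mathcal C(\mathbf z)$. Its prefix of length $p$ is $\mathbf z_p$, so the root is $\mathbf z_0$. Every infinite sequence $\mathbf z_\infty$ has a value $v(\mathbf z_\infty)$, the sum of its rewards. We work in the setting of [8].

*Assumption 1:* There are functions $l,b$ and positive *gaps* $\delta(h)$ decreasing to $0$ such that, whenever $\mathbf z_\infty$ extends $\mathbf z$,
$$l(\mathbf z)\le v(\mathbf z_\infty)\le b(\mathbf z),\qquad b(\mathbf z)-l(\mathbf z)\le\delta(h(\mathbf z)).$$

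Each node then has a minimax value $v(\mathbf z)$. It lies between the infimum and supremum of the values of its extensions, and equals the maximum or minimum of the children's values, according to the agent to move. Write $v^*=v(\mathbf z_0)$ and
$$\mathcal T_h(\varepsilon)=\{\mathbf z:\ h(\mathbf z)=h,\ |v(\mathbf z_p)-v^*|\le\varepsilon\ \text{ for all }p\le h\}.$$
These sets are nonempty, because each node has a child of equal value. The near-optimal tree has levels $\mathcal T_h^*=\mathcal T_h(\delta(h))$. Convergence rates require a further assumption.

*Assumption 2:* For some $c>0$, $\beta\in(0,1)$ and $C,\kappa\ge1$, we have $\delta(h)=c\beta^h$ and $|\mathcal T_h^*|\le C\kappa^h$ for all $h$.

The smallest such $\kappa$ is the *branching factor*. Constant factors in the tolerance do not affect it. Indeed, if $a\beta^g\le1$ for an integer $g\geq 0$, then for $h\ge g$ the prefix of length $h-g$ of a node in $\mathcal T_h(a\delta(h))$ lies in $\mathcal T^*_{h-g}$. Hence, for all $h$,
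$$|\mathcal T_h(a\delta(h))|\le N^gC\kappa^h. \tag{1}$$

The algorithm is given $l(\mathbf z_0)$ and $b(\mathbf z_0)$. For a threshold $\theta$ of its choice, it may query in superposition the function
$$q(\mathbf z)=\begin{cases}1,& l(\mathbf z)\ge\theta,\\ 0,& b(\mathbf z)<\theta,\\ 1/2,&\text{otherwise.}\end{cases}$$
In discounted control, a query amounts to reversibly simulating the model along $\mathbf z$. *Cost* is the number of queries plus the number of elementary gates. No quantum random-access memory is assumed.

*Example 1: Errors that cancel.* Let each agent have $\kappa$ sound actions and $N-\kappa$ errors, with $2\le\kappa<N$. In round $t=0,1,\dots$, an error by the maximizer contributes $-\gamma^t$ and an error by the minimizer contributes $+\gamma^t$, where $\gamma\in(0,1)$. Then $v(\mathbf z)$ is the sum of the contributions so far, and $v^*=0$. At depth $h$, use the bounds $v(\mathbf z)\mp\gamma^{\lfloor h/2\rfloor}/(1-\gamma)$, so that $\beta=\sqrt\gamma$. A node in $\mathcal T_h^*$ can contain errors only among its last $O(1)$ actions, so the branching factor is $\kappa$.

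Now prune locally, removing a node only when $q\ne1/2$, and take $\theta=v^*$. A sequence survives whenever, in each round, either both agents err or neither does. At even depth $D$ there are $(\kappa^2+(N-\kappa)^2)^{D/2}$ such sequences. For $N=10$ and $\kappa=2$, even the square root of this number, about $2.87^D$, exceeds the $O(2^D)$ expansions of classical OMS. Our algorithm will have cost $2^{D/2}D^{O(1)}$. □

## III. Algorithm

Fix a target depth $D\ge2$, a threshold $\theta$, and a spacing $k\in\{1,\dots,D\}$. Put $J=\lceil D/k\rceil$ and $H=2D$, so that $D\le Jk\le H$.

Pass $j\in\{0,\dots,J\}$ gives a *status* $\sigma_j(\mathbf z)\in\{0,1/2,1\}$ to every node of depth at most $jk$. Call $\mathbf z$ *cut in pass $j$* if $h(\mathbf z)\le(j-1)k$ and $\sigma_{j-1}(\mathbf z)\neq1/2$. Define
$$\sigma_j(\mathbf z)=\begin{cases}\sigma_{j-1}(\mathbf z),&\text{if }\mathbf z\text{ is cut in pass }j,\\ q(\mathbf z),&\text{if }h(\mathbf z)=jk,\\ \max_{\mathbf y\in\mathcal C(\mathbf z)}\sigma_j(\mathbf y),&\text{at other max nodes},\\ \min_{\mathbf y\in\mathcal C(\mathbf z)}\sigma_j(\mathbf y),&\text{at other min nodes}.\end{cases}\tag{2}$$

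Let $\mathcal O_j(\mathbf z)$ contain the nodes $\mathbf y$ of depth $jk$ that extend $\mathbf z$ and have $\sigma_j=1/2$ along the entire path from $\mathbf z$ to $\mathbf y$, endpoints included. Write $n_j(\mathbf z)=|\mathcal O_j(\mathbf z)|$. These counts predict the work of the following pass. With $h=h(\mathbf z)$, set
$$M_i(\mathbf z)=\begin{cases}N^k\big(1+NH\,n_{i-1}(\mathbf z)\big),& h\le(i-1)k,\\ N^{ik-h},&(i-1)k<h\le ik,\\ 0,& h>ik,\end{cases}\qquad S_j(\mathbf z)=\sum_{i=0}^jK^{j-i}M_i(\mathbf z).\tag{3}$$
Here $K=D^{O(1)}$ is a power of four, fixed in Lemma 7.

The algorithm uses the estimates $\tilde n_j(\mathbf z)$ of Lemma 4. Once the random sets of that lemma are drawn, the estimates are deterministic functions of the node, so different branches of a superposition agree on them. The *weight* $s_j(\mathbf z)$ is defined like $S_j(\mathbf z)$, with estimates in place of counts.

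The *$j$-record* of $\mathbf z$ lists $(\sigma_i(\mathbf z),\tilde n_i(\mathbf z))$ for all $i\le j$ with $ik\ge h(\mathbf z)$. Note that the depth and the $(j-1)$-record, which may be empty, determine both $s_j(\mathbf z)$ and whether $\mathbf z$ is cut in pass $j$. Lemma 7 constructs circuits $A_j(s)$ that compute the $j$-record of any node of weight $s_j(\mathbf z)\le s$. Algorithm 1 uses them inside a bisection on $\theta$, trying all spacings so that $\kappa$ need not be known.

**Algorithm 1** Quantum optimistic minimax search

**Input:** depth $D$

1. Set $\theta^-\leftarrow l(\mathbf z_0)$ and $\theta^+\leftarrow b(\mathbf z_0)$, and let $\hat u$ be any first action.
2. Repeat $D^2$ times:
   - (a) Set $\theta\leftarrow(\theta^-+\theta^+)/2$ and draw fresh random sets for Lemma 4.
   - (b) For $s=1,4,16,\dots$, and for each $s$ for $k=1,\dots,D$, go through $j=0,\dots,J$ as follows. If $s_j(\mathbf z_0)>s$, abandon the pair $(s,k)$. Otherwise run $A_j(s)$ on $\mathbf z_0$, and jump to (c) if $\sigma_j(\mathbf z_0)\ne1/2$ or $j=J$.
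   - (c) If $\sigma_j(\mathbf z_0)=0$, set $\theta^+\leftarrow\theta$. Otherwise set $\theta^-\leftarrow\theta$ and, if $j\ge1$, use $A_j(4s)$ to find a child $\hat u$ of the root with $\sigma_j(\hat u)=\sigma_j(\mathbf z_0)$.

**Output:** $\hat v=\theta^+$ and $\hat u$

## IV. Analysis

We first connect the passes with the near-optimal tree.

*Lemma 3:* Under Assumption 1:

(i) If $\sigma_j(\mathbf z)=1$, then $v(\mathbf z)\ge\theta$. If $\sigma_j(\mathbf z)=0$, then $v(\mathbf z)<\theta$. If $\sigma_j(\mathbf z)=1/2$, then $|v(\mathbf z)-\theta|\le\delta(jk)$.

(ii) $n_j(\mathbf z_0)\le|\mathcal T_{jk}(2\delta(jk))|$.

(iii) If $\sigma_j(\mathbf z)=1/2$, $i\le j$, and $h(\mathbf z)<ik$, then $n_i(\mathbf z)=\sum_{\mathbf y\in\mathcal C(\mathbf z)}n_i(\mathbf y)\ge1$.

*Proof:* For (i), use induction on $j$ and, within a pass, work upwards. At depth $jk$ the claim follows from the definition of $q$, and cut nodes inherit it. At any other max node, status $1$ means that some child has value at least $\theta$, and status $0$ means that all children have value below $\theta$. Status $1/2$ means that some child has value at least $\theta-\delta(jk)$ and all have value at most $\theta+\delta(jk)$. Min nodes are symmetric.

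For (ii), every prefix of a node in $\mathcal O_j(\mathbf z_0)$, including the root, has value within $\delta(jk)$ of $\theta$.

For (iii), statuses $0$ and $1$ persist in later passes, so $\sigma_i(\mathbf z)=1/2$, which gives the equality. A node of status $1/2$ and depth less than $ik$ has a child of status $1/2$. Descending in this way reaches a member of $\mathcal O_i(\mathbf z)$. ■

Next, counting is reduced to emptiness tests by a standard hashing argument [19].

*Lemma 4:* Fix a family of $2^{O(D)}$ subsets of $\{0,1\}^d$, with $d=O(D)$. One can draw $D^{O(1)}$ random sets $Y$, each with a membership circuit of size $D^{O(1)}$, such that the following holds with probability at least $1-1/(10D^2)$. For every set $X$ in the family, the bits $[X\cap Y\ne\emptyset]$ yield in polynomial time an integer $\tilde n$ with
$$\Big(1-\frac1{2H}\Big)|X|\le\tilde n\le|X|.$$

*Proof:* Let $\zeta=1/(10H)$. For $0\le i\le d+\lceil\log_2(1/\zeta)\rceil$, let $Y$ be the solution set of $i$ uniformly random affine equations over $\mathbb F_2$. Points belong to $Y$ pairwise independently. Thus $|X\cap Y|$ has mean $\mu_i=2^{-i}|X|$ and second moment at most $\mu_i+\mu_i^2$, so
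$$\frac{\mu_i}{1+\mu_i}\le\Pr(X\cap Y\ne\emptyset)\le\mu_i.$$
Draw $O(D\zeta^{-4})$ independent sets for each $i$. By Hoeffding's inequality and a union bound, with the required probability all empirical frequencies $f_i$ of nonempty intersection are within $\zeta^2$ of their means, for all $X$.

Let $\tilde n$ be the ceiling of $\max\{0,\max_i2^i(f_i-\zeta^2)\}$. Then $\tilde n\le|X|$. If $X\ne\emptyset$, some $i$ has $\zeta/2<\mu_i\le\zeta$, and so
$$\tilde n\ge|X|\Big(\frac1{1+\mu_i}-\frac{2\zeta^2}{\mu_i}\Big)\ge(1-5\zeta)|X|.\qquad■$$

We apply the lemma to the sets $\mathcal O_j(\mathbf z)$, over all $k,j,\mathbf z$. Given $\theta$, these sets do not depend on the draw. From now on, suppose that the draw is successful.

*Lemma 5:* For $h(\mathbf z)\le jk$, we have $1\le s_j(\mathbf z)\le S_j(\mathbf z)$, and $s_j(\mathbf z)\ge Ks_{j-1}(\mathbf z)$ if $j\geq1$. If $h(\mathbf z)<jk$ and $\mathbf z$ is not cut in pass $j$, then
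$$\sum_{\mathbf y\in\mathcal C(\mathbf z)}s_j(\mathbf y)\le(1+3/H)\,s_j(\mathbf z).\tag{4}$$

*Proof:* The first claims follow from (3). For (4), we show that $\sum_{\mathbf y}M_i(\mathbf y)\le(1+1/H)M_i(\mathbf z)$ for every $i\le j$. Let $h=h(\mathbf z)$.

- If $h\ge ik$, the sum is zero.
- If $(i-1)k\le h<ik$, the sum is at most $N^{ik-h}\le M_i(\mathbf z)$.
- If $h<(i-1)k$, then $\sigma_{j-1}(\mathbf z)=1/2$, since $\mathbf z$ is not cut. By Lemma 3(iii), the sum is at most $N^k(N+NH\,n_{i-1}(\mathbf z))$ with $n_{i-1}(\mathbf z)\ge1$, which is at most $(1+1/H)M_i(\mathbf z)$.

Hence $\sum_{\mathbf y}S_j(\mathbf y)\le(1+1/H)S_j(\mathbf z)$. Finally, $(1-\frac1{2H})S_j\le s_j\le S_j$ and $1+\frac1H\le(1+\frac3H)(1-\frac1{2H})$. ■

We turn to the circuits. A circuit *computes* a function if, on superpositions of admissible inputs, it adds the function value to an output register and restores its workspace, up to error $\eta$ in norm. We analyze each circuit with its subroutines taken to be exact; they are then called only on admissible inputs. Replacing the calls one at a time shows that the total error is at most $\eta$ times the number of calls at all levels. All weight bounds $s$ below are powers of four.

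A *weighted formula* is an AND/OR tree of depth at most $H$ and fan-in at most $N$, with positive integer weights $s(x)$ satisfying (4) at every gate. A *describer of rate* $\lambda\ge1$ provides, for each bound $s$, a circuit of cost at most $\lambda\sqrt s$. On any vertex $x$ with $s(x)\le s$, this circuit computes $s(x)$, the gate type or leaf value of $x$, and its children with their weights.

Describing one vertex may thus cost about as much as evaluating its whole subtree. The next lemma shows that this is affordable.

*Lemma 6:* Given a describer of rate $\lambda$, the value of a weighted formula with root weight at most $s$ is computed at cost $P\lambda\sqrt s$, where $P$ is a fixed polynomial in $H$, $\log s$ and $\log(1/\eta)$. The circuit uses $P$ qubits besides those of the describer, which it calls with bounds at most $64s$. The formula may be selected by an input register.

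*Proof:* All weights are at most $(1+3/H)^Hs<64s$. Name each vertex by its path from the root $r$, together with the weights along this path. One describer call gives the name of $r$. The name of $x$ determines that of its parent $x^-$, where $r^-$ is a dummy vertex $\bot$.

*Reflections.* The walk has a basis state $|x,y\rangle$ for each ordered pair of adjacent vertices. For a gate $x$ with children $y$, put
$$p_y=\frac{s(y)}{s(x)}+\frac1{NH},\qquad \psi_x=|x,x^-\rangle+\sum_yp_y^{1/4}|x,y\rangle.$$
Then $\sum_yp_y\le1+4/H\le2$. Let $\Pi_x$ be the orthogonal projector onto $\psi_x$. On the states with first vertex $x$, let $R_x$ be $2\Pi_x-I$ at an OR gate, $I-2\Pi_x$ at an AND gate, and multiplication by $(-1)^{\text{value}}$ at a leaf.

*A stationary vector.* Let $\phi=(-1)^{\text{value of }r}$. Build a proof tree downwards from $r$. At a false OR or a true AND, keep all children. At a true OR or a false AND, keep one child having the gate's value. Set $a_r=1$, and set $a_y=0$ outside the proof tree. For a kept child $y$ of $x$, set
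$$a_y=\pm a_xp_y^{1/4}\ \text{ in the first case},\qquad a_y=\pm a_xp_y^{-1/4}\ \text{ in the second},$$
with sign $+$ at OR gates and $-$ at AND gates. Define
$$u_x=a_x|x,x^-\rangle+\phi\sum_ya_y|x,y\rangle.$$
This vector is parallel to $\psi_x$ in the first case and orthogonal to it in the second. It follows that $R_xu_x=\phi u_x$ at every gate, and the same holds at the leaves. Therefore the swap $|x,y\rangle\mapsto|y,x\rangle$ maps
$$|\bot,r\rangle+\sum_xR_xu_x\quad\text{to}\quad\phi|\bot,r\rangle+\sum_xu_x.\tag{5}$$

To bound the size of these vectors, put $\mu(x)=a_x^2\sqrt{s(x)}$ and use $s(y)\le p_ys(x)$. In the first case $\sum_y\mu(y)\le\mu(x)\sum_yp_y$, and in the second $\mu(y)\le\mu(x)$. So $\mu$ sums to at most $e^4\sqrt s$ on each level. Moreover, $\|u_x\|^2\le2\sqrt{NH}\,a_x^2$, because $\sum_y\sqrt{p_y}\le\sqrt{2N}$ and $p_y\ge1/(NH)$. Let the *period* $\tau(x)$ be the least power of two that is at least $\sqrt{s(x)}$. Then
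$$\sum_x\tau(x)\|u_x\|^2=O(H^{3/2}\sqrt s).\tag{6}$$

*The schedule.* Choose a power of two $m=O(H^{3/2}\sqrt s)$ that exceeds all periods and is at least ten times the sum in (6). Put $\tau(\bot)=m$. Add a register holding a *slot*, which ranges over $0,\dots,\tau(x)-1$ when the first vertex is $x$. For $t=0,\dots,m-1$, perform two operations:

1. For all $x\ne\bot$ whose period divides $t$, apply $R_x$ in every slot.
2. For all adjacent $x,y$, exchange $|x,y\rangle|t\bmod\tau(x)\rangle$ with $|y,x\rangle|t\bmod\tau(y)\rangle$, fixing all other states.

Call the resulting unitary $G$, and define
$$\xi=\frac1{\sqrt m}\sum_{i<m}|\bot,r\rangle|i\rangle,\qquad\chi=\frac1{\sqrt m}\sum_{x\neq\bot}\ \sum_{i<\tau(x)}u_x\otimes|i\rangle.$$
We claim that $G(\xi+\chi)=\phi\xi+\chi$. Omit the common factor $m^{-1/2}$. At the start of each period of $x$, all its slots hold $u_x$, and operation 1 changes them to $R_xu_x$. During that period, operation 2 touches each slot exactly once. At every step, the touched slots therefore hold the left side of (5), and are changed to the right side. This restores $u_x$ in the touched slot of $x$ and multiplies slot $t$ of $\bot$ by $\phi$. All periods divide $m$, so the claim follows.

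The vector $\chi$ is never prepared. By unitarity, $\|G\xi-\phi\xi\|\le2\|\chi\|$, so a Hadamard test of $G$ on $\xi$ returns the wrong sign with probability at most $\|\chi\|^2\le1/10$. Take the majority of $O(\log(1/\eta))$ coherent tests, copy it to the output, and uncompute.

*Cost.* Periods can be read from names, so operation 2 has polynomial cost. To apply all $R_x$ of a given period $\tau$, call the describer with bound $\tau^2$, controlled on $\tau(x)=\tau$. Then apply the sign or the reflection, which involves at most $N+1$ known basis states, and uncompute the description. This costs $\lambda\tau$ times a polynomial, and happens $m/\tau$ times. There are $O(1+\log s)$ periods, which gives the stated cost. The describer calls share one workspace, since each restores it. ■

We can now close the recursion. The essential point is that $Q$ below does not depend on $j$.

*Lemma 7:* There are $K,Q=D^{O(1)}$ such that, for every $j\le J$ and every bound $s$ needed by Algorithm 1, a circuit $A_j(s)$ of cost at most $Q\sqrt s$ on $D^{O(1)}$ qubits computes the $j$-record of any $\mathbf z$ with $h(\mathbf z)\le jk$ and $s_j(\mathbf z)\le s$. The total error over a run of the algorithm can be made an arbitrarily small constant.

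*Proof:* By (3), the bounds needed are at most some $s_{\max}=2^{O(D\log K)}$. We will take $\log(1/\eta)=O(D\log K)$. Call a quantity *small* if it is bounded by a fixed polynomial in $D$ and $\log K$, independent of $j$, $s$ and $Q$. For now, assume that $K\ge\max(Q^2,4^7)$, and use induction on $j$. Calls to $A_{j-1}$ are omitted at nodes with an empty $(j-1)$-record, so the construction also covers $j=0$.

*Describing pass $j$.* Consider the tree below $\mathbf z$ whose leaves are the first nodes that are cut or have depth $jk$. By Lemma 5, the weights $s_j$ satisfy (4) at its inner vertices. To describe a vertex $\mathbf x$ with $s_j(\mathbf x)\le s'$, run $A_{j-1}(4s'/K)$ on $\mathbf x$. This gives its weight, tells whether it is cut, and gives its status if it is. If $h(\mathbf x)=jk$, query $q(\mathbf x)$. If $\mathbf x$ is an inner vertex, run the same circuit on its children to obtain their weights. Then uncompute the records.

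All these calls are admissible by Lemma 5. If $4s'/K<1$, that lemma shows that the records concerned are empty. The cost is $O(Q\sqrt{s'/K})$ plus a small quantity. Since $K\ge Q^2$, *this describer has small rate*.

*Statuses.* Read max as OR and min as AND, and give the leaves the values $[\sigma_j\ge1/2]$. By (2), the resulting formula has value $[\sigma_j(\mathbf z)\ge1/2]$. A second formula has value $[\sigma_j(\mathbf z)=1]$. By Lemma 6, the status of any node of weight at most $s'$ is computed at cost $\sqrt{s'}$ times a small quantity.

*Counts.* For each random set $Y$, form a third formula below $\mathbf z$. A node with $\sigma_j\ne1/2$ is a leaf of value $0$. Any other node $\mathbf x$ is a leaf of value $[\mathbf x\in Y]$ if it has depth $jk$, and the OR of its children otherwise. The value of this formula is $[\mathcal O_j(\mathbf z)\cap Y\ne\emptyset]$. Its gates are not cut, so (4) holds. The status circuit and the preceding describer together give it a describer of small rate. Applying Lemma 6 again, for each $Y$, yields $\tilde n_j(\mathbf z)$ at cost $\sqrt s$ times a small quantity.

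*Closing the induction.* One more call to $A_{j-1}(4s/K)$ supplies the earlier entries of the record. Hence $A_j(s)$ has cost at most $Q'\sqrt s$ for a small $Q'$, and we define $Q=Q'$. The two nested uses of Lemma 6 call $A_{j-1}$ only with bounds at most $4\cdot64^2s/K\le s$, so the induction stays within $s_{\max}$.

Let $K$ be the least power of four that is at least $D^a$. Since $Q$ is polynomial in $D$ and $\log K$, a large enough constant $a$ ensures $K\ge\max(Q^2,4^7)$ for all $D\ge2$. A run makes $2^{O(D\log K)}$ calls at all levels, so $\eta$ can be chosen as announced. Finally, each pass adds a small number of qubits, and there are at most $D+1$ passes. ■

*Theorem 8:* Under Assumption 1, with probability at least $2/3$, Algorithm 1 uses $D^{O(1)}$ qubits, returns $\hat v$ and $\hat u$ with
$$\hat v-\varepsilon_D\le v(\hat u)\le v^*\le\hat v,\qquad\varepsilon_D=\delta(D)+2^{-D^2}\delta(0),$$
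and satisfies the following cost bounds.

(i) The cost is at most
$$2^{O(\sqrt{D\log D})}\ \max_{h<D}|\mathcal T_h(2\delta(h))|^{1/2}.$$

(ii) If Assumption 2 holds with $\kappa>1$, the cost is at most $\kappa^{D/2}D^{O(1)}$. In particular, accuracy $\varepsilon\to0$ is reached at cost
$$\varepsilon^{-\frac{\log\kappa}{2\log(1/\beta)}}\,\big(\log(1/\varepsilon)\big)^{O(1)}.$$
The degree of the logarithmic factor depends on $N$ and $\kappa$.

*Proof:* All draws succeed with probability at least $9/10$. By Lemma 7, we can make the probability of any incorrect circuit output at most $1/10$. Assume that neither kind of failure occurs.

The bisection maintains $v^*\le\theta^+$ and $v(\hat u)\ge\theta^--\delta(D)$. Both hold initially. If the root has status $0$, then $v^*<\theta$ by Lemma 3(i). Suppose its status is not $0$. If $j=0$, then $l(\mathbf z_0)\ge\theta$ and any action will do. If $j\ge1$, the root is not cut in pass $j$, so it has a child $\hat u$ of the same status, and all its children have weight at most $4s$. This status is $1$, or it is $1/2$ and $j=J$. Either way, $v(\hat u)\ge\theta-\delta(D)$. At the end $\theta^+-\theta^-\le2^{-D^2}\delta(0)$, which proves the accuracy claim.

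Since $s_j(\mathbf z_0)\le S_J(\mathbf z_0)$, a pair $(s,k)$ is not abandoned once $s\ge S_J(\mathbf z_0)$. By Lemma 7, each threshold therefore costs at most $D^{O(1)}\min_k\sqrt{S_J(\mathbf z_0)}$. In the term $i\ge1$ of (3), put $h=(i-1)k$. Then $h<D$ and $J-i\le(D-h)/k$. The term $i=0$ is $K^J\le K^{1+D/k}$. Lemma 3(ii) now gives, for every threshold and every $k$,
$$S_J(\mathbf z_0)\le D^{O(1)}\,N^k\max_{h<D}K^{(D-h)/k}\,|\mathcal T_h(2\delta(h))|.\tag{7}$$

For (i), take $k=\min(D,\lceil\sqrt{D\log D}\rceil)$.

For (ii), take $k=\min(D,\lceil\log K/\log\kappa\rceil)$. Then $N^k\le NK^{\log N/\log\kappa}=D^{O(1)}$ and $K^{(D-h)/k}\le K\kappa^{D-h}$. By (1), the right side of (7) is at most $\kappa^DD^{O(1)}$. Finally, $\varepsilon_D\le\varepsilon$ for some $D=\log(1/\varepsilon)/\log(1/\beta)+O(1)$. ■

The same tools also sharpen the result of [2] in its own, local setting. For polylogarithmic depth, they replace its factor $T^{o(1)}$ by a polylogarithmic one.

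*Corollary 9:* Consider an AND/OR formula of bounded fan-in, with known bounds $T$ on its size and $D\ge2$ on its depth. Suppose a query returns the gate type and number of children, or the leaf value, of the vertex at the end of a given path. The formula can be evaluated with error probability at most $1/3$ at cost $\sqrt T\,D^{O(1)}$, using $D^{O(1)}$ qubits.

*Proof:* We may assume $T=2^{O(D)}$. Montanaro's algorithm [14] detects a marked vertex in a bounded-degree tree of size at most $s$ and depth at most $D$. It uses $O(\sqrt{sD}\log(1/\eta))$ steps, each of polynomial cost and space. With Lemma 4, it gives estimates $s(x)$ of the subtree sizes, and these satisfy (4). The subtrees at $x$ and at its children have size at most $2s(x)$, so this is a describer of polynomial rate. Apply Lemma 6. ■

## V. Lower bounds

We now show that the near-optimal tree of *every* game is an obstacle: a small perturbation turns it into a formula that must be evaluated. The bounds hold even if a query returns $l(\mathbf z)$, $b(\mathbf z)$ and all rewards along $\mathbf z$.

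We use three results about an arbitrary read-once AND/OR formula on $n$ variables. Its evaluation requires $n$ deterministic queries [18]. With error probability $1/3$, it requires $\Omega(\sqrt n)$ quantum queries [3] and at least $n^{0.7537}/3$ randomized queries [5, Theorem 1.1]. The last result is from a recent preprint, and only our randomized bound depends on it.

*Theorem 10:* Let a game satisfy Assumptions 1 and 2 with constants $(c,\beta,C,\kappa)$. There is a constant $C'$ such that, for each $h\ge1$, some family of games has the following properties.

(i) In each game of the family, the value of every infinite sequence is within $4\delta(h)$ of its original value. Each game satisfies Assumptions 1 and 2 with constants $(7c,\beta,C',\kappa)$.

(ii) Estimating the minimax value on this family with error less than $\delta(h)$ requires $|\mathcal T_h^*|$ deterministic queries. With success probability $2/3$, it requires $\Omega(|\mathcal T_h^*|^{1/2})$ quantum queries and $|\mathcal T_h^*|^{0.7537}/3$ randomized queries.

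*Proof:* Put $\varepsilon=\delta(h)$ and attach a bit $x_{\mathbf y}$ to each $\mathbf y\in\mathcal T_h^*$. The new game pays nothing before depth $h$. On reaching a node $\mathbf y$ of that depth, it pays $v^*+(2x_{\mathbf y}-1)\varepsilon$ if $\mathbf y\in\mathcal T_h^*$, and $v(\mathbf y)$ otherwise. At each depth $p\ge h$, one distinguished action pays $0$. Every other action pays $-(1-\beta)\delta(p)$ if the maximizer takes it, and $+(1-\beta)\delta(p)$ if the minimizer does.

Denote the new values by $v'$. From depth $h$ onwards, the minimax value of a node is the total paid so far, since each agent can keep to its distinguished action. It follows that $|v'-v|\le2\varepsilon$ at all nodes of depth at most $h$.

For (i), the payments made after reaching depth $p\ge h$ total at most $\delta(p)$ in absolute value. So every infinite sequence through a node $\mathbf y$ of depth $h$ has new value within $3\varepsilon$ of $v(\mathbf y)$, and thus within $4\varepsilon$ of its old value. At depths $p<h$, use the bounds $l-3\varepsilon$ and $b+3\varepsilon$. At depths $p\ge h$, use $v'(\mathbf z)\mp\delta(p)$. These bounds are valid, with gaps at most $7\delta(p)$.

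For $p\le h$, the new near-optimal nodes of depth $p$ lie in the old set $\mathcal T_p(11\delta(p))$, whose size is bounded by (1). For $p>h$, their prefixes of length $h$ lie in $\mathcal T_h(11\delta(h))$. On the path to such a node, an undistinguished action at depth $p'\ge h$ changes the value by $(1-\beta)\delta(p')$, which must be at most $14\delta(p)$. Hence $p-p'$ is bounded by a constant, and each prefix has only a constant number of such extensions. This proves (i).

For (ii), let $F$ be the read-once formula whose levels are the old sets $\mathcal T_p(\varepsilon)$, $p\le h$, with OR at max nodes, AND at min nodes, and variables $x_{\mathbf y}$. We claim that $v'\ge v^*+\varepsilon$ at true vertices and $v'\le v^*-\varepsilon$ at false ones. This holds at the leaves.

Take a max node of $F$ and a child outside $F$. The child's old value is at most its parent's, hence at most $v^*+\varepsilon$. Since the child is outside $F$, this value must be below $v^*-\varepsilon$. It is unchanged in the new game, because the child has no descendant in $\mathcal T_h^*$. Such children cannot affect the claim, which therefore passes from the children in $F$ to their parent. Min nodes are symmetric.

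An estimate of $v'(\mathbf z_0)$ with error less than $\varepsilon$ thus determines $F(x)$. The answer to a game query depends on at most one bit of $x$, so it is simulated by one classical query or two quantum queries to $x$. The three cited bounds now apply. ■

If $\kappa>1$ is the branching factor of the original game, then for every $\kappa'<\kappa$ we have $|\mathcal T_h^*|\ge(\kappa')^h$ for infinitely many $h$. So on the class with constants $(7c,\beta,C',\kappa)$, no quantum algorithm has an exponent below $\alpha/2$, which Theorem 8 attains. Likewise, no deterministic algorithm has an exponent below $\alpha$, which OMS attains. By [5], randomization cannot go below $0.7537\,\alpha$, so the quantum advantage on this class is polynomial over all classical algorithms.

## VI. Conclusions

We have shown that the nonlocal pruning behind best-first minimax search is compatible with a full quadratic quantum speedup. For a fixed number of actions, exponentially decreasing gaps and $\kappa>1$, the error guarantee at cost $n$ improves from $n^{-\log(1/\beta)/\log\kappa}$ to its square, up to logarithmic factors. Polylogarithmic memory suffices, and the exponent is optimal.

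The result is asymptotic. Its logarithmic factors have large degree, which grows as $\kappa$ approaches $1$, and we claim no gain at $\kappa=1$, where OMS already converges exponentially. We do not know whether the factor $2^{O(\sqrt{D\log D})}$ in Theorem 8(i) can be made polynomial, as it is for local pruning in Corollary 9.
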